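# ITERATIVE LEAST SQUARES UNDER INTERVAL CENSORING: LOG-CONCAVITY RULES OUT SPURIOUS FIXED POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

When the response in a linear regression is known only to lie between two of finitely many thresholds, iterative least squares alternates between estimating the error distribution by Turnbull's method and regressing imputed responses on the regressors. We study this procedure for bounded regressors and bounded, separated thresholds. We prove a correlation inequality for the imputation step and show that, among positive continuous error densities, it holds for every design if and only if the density is log-concave. With such errors and atomless residual thresholds, the population fixed points are exactly the parameter values observationally equivalent to the true one. Under a rank condition, the damped sample iteration is then consistent from every starting value in a compact convex parameter set. Under two further smoothness conditions on the design, the iterates are root-$n$ asymptotically normal after order $\log n$ small steps, and a second stage attains the semiparametric efficiency bound.

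## 1. Introduction

A long line of work estimates censored regression models by filling in the unobserved responses, running least squares, and repeating. Examples are Buckley and James (1979) for right censoring, Stewart (1983) for grouped data with normal errors, and Wang and Zhou (1995) for binary responses. When the error distribution is known and log-concave, the grouped-data log-likelihood is concave (Pratt, 1981), so there are no spurious stationary points. When the distribution is re-estimated at each step, iterative least squares (ILS) no longer climbs a concave criterion. A wrong coefficient vector distorts the estimated error distribution, and the distortion might make the wrong vector reproduce itself.

Dominitz and Sherman (2005) give a general theory of inference for iterative estimators. For binary responses, they show that log-concavity makes an ILS mapping a contraction near the true parameter, and they deduce consistency for starting values in that neighborhood. They also suggest extending ILS to other censoring schemes. Their analysis does not address distant fixed points, the limiting distribution of the ILS iterates, or the role of log-concavity under those other schemes.

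This paper treats all three questions for interval censoring with any bounded number of thresholds, which may depend on the regressors. We assume a positive log-concave error density, bounded regressors, and bounded, separated thresholds. The main result is an inequality. Evaluate the residuals at a wrong coefficient vector and impute them from the population version of Turnbull's (1976) estimator. Then the imputed residual is positively quadrant dependent on the error in the index. The inequality characterizes log-concavity.

It follows that the population ILS step never points away from the true parameter. If the residual thresholds have no atoms, the step vanishes only at values that the data cannot distinguish from the truth. Adding a rank condition, we obtain consistency of damped iterates from arbitrary starting values in a compact convex set. Adding smoothness of the design, we obtain local contraction without damping, asymptotic normality, and an efficient second stage.

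With one threshold, or with right censoring, the limit of the estimated error distribution is built from local averages of response probabilities or hazards. The sign of the step can then be read from an ordinary covariance inequality. For binary responses, arguments of this kind underlie Kalai and Sastry (2009) and Groeneboom and Hendrickx (2018); see also Khan, Lan, Tamer, and Yao (2023), and Tanaka (2008) on the Wang-Zhou estimator. With two or more thresholds, Turnbull's estimator solves a coupled nonlinear system with no closed form, and a different argument is needed.

Local theory for the Buckley-James estimator is due to Ritov (1990) and Lai and Ying (1991). Jin, Lin, and Ying (2006) deal with multiple roots by starting from a consistent estimator. For interval censoring, the closest work we know is Rabinowitz, Tsiatis, and Aragon (1995), who propose score statistics built on the nonparametric maximum likelihood estimator, and Gao, Zeng, and Lin (2017), who analyze a Buckley-James iteration when a positive fraction of the responses is observed exactly. Betensky, Rabinowitz, and Tsiatis (2001) avoid Turnbull's estimator by treating each threshold as a separate binary observation. We know of no earlier result on the global behavior of ILS with Turnbull imputation.

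Section 2 presents the theory. Section 3 applies it to bracketed responses and constructs the efficient second stage. Section 4 summarizes. All proofs are in an appendix.

## 2. Theory

Let $Y^* = X'\beta_0 + u$, where $X \in \mathbb R^k$ and $u$ has unknown distribution function $F$ and density $f$. The intercept is absorbed in $u$. We observe the design $D = (X, K, C_1, \ldots, C_K)$, where $C_1 < \cdots < C_K$, and learn which of the $K+1$ resulting intervals contains $Y^*$.

For $\phi \in \mathbb R^k$, define the residual thresholds $t_l(\phi) = C_l - X'\phi$, with $t_0(\phi) = -\infty$ and $t_{K+1}(\phi) = \infty$. Define the cells $c_l(\phi) = (t_l(\phi), t_{l+1}(\phi)]$, $l = 0, \ldots, K$. Write $I(\phi)$ for the observed cell. It contains the residual

$$Y^* - X'\phi = u + V, \qquad V = X'(\beta_0 - \phi).$$

We use one symbol for a distribution function and its measure. Let $P$ be the distribution of an observation and $P_n$ the empirical distribution.

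Let $\hat H_\phi$ be any distribution maximizing $P_n \log H(I(\phi))$. This is Turnbull's estimator. Let $\hat\tau_0(\phi)$ and $\hat\tau_1(\phi)$ be the smallest and largest finite residual thresholds in the sample. The imputed residual is

$$\hat e(\phi) = \frac{1}{\hat H_\phi(I(\phi))}\int_{I(\phi)} \min\{\max\{s, \hat\tau_0(\phi)\}, \hat\tau_1(\phi)\}\, d\hat H_\phi(s).$$

Thus mass beyond the extreme thresholds is valued at those thresholds.¹ Regressing $X'\phi + \hat e(\phi)$ on a constant and $X$ gives the sample ILS mapping

$$\hat M_n(\phi) = \phi + \hat\Sigma^{-1}\hat S_n(\phi), \qquad \hat S_n(\phi) = P_n[(X - P_nX)\,\hat e(\phi)],$$

where $\hat\Sigma$ is the sample covariance matrix of $X$.

Replacing $P_n$ by $P$ defines $H_\phi$, the essential bounds $\tau_0(\phi)$ and $\tau_1(\phi)$, and $\Sigma$, $S(\phi)$, and $M(\phi)$. The maximizers need not be unique between thresholds. All results hold for every choice.

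We begin with four assumptions.

A0. The observations are iid, $u$ is independent of $D$, and $\beta_0$ is interior to a compact convex set $B$.

A1. $f$ is log-concave and positive on $\mathbb R$.

A2. $X$, $K \geq 1$, and the $C_l$ are bounded, $\Sigma$ is nonsingular, and $C_{l+1} - C_l \geq \delta$ for some $\delta > 0$.

A3. For each $\phi \in B$, the finite residual thresholds $t_l(\phi)$ have no atoms.

Fix $\phi$ and a maximizer $H_\phi$. Given an observation with $I(\phi) = (s, s']$, let $W$ be uniform on $(H_\phi(s), H_\phi(s')]$. We call $W$ the imputed rank.

THEOREM 1: *If A0 through A2 hold and $\phi \in B$, then $W$ is uniform on $(0,1)$ and*

$$\operatorname{Cov}(\mathbf 1\{V > a\}, \mathbf 1\{W > z\}) \geq 0 \quad \text{for all } a \in \mathbb R,\ z \in [0,1]. \tag{1}$$

*Conversely, if $f$ is positive and continuous and (1) holds whenever A0 and A2 hold, then $f$ is log-concave.*

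REMARK 1. Property (1) is positive quadrant dependence (Lehmann, 1966). It is elementary when the residual is observed. Here the thresholds may depend on $V$ in any way, and $H_\phi$ comes from a misspecified likelihood, so in general it is not the distribution of the residual.

Call $\phi$ *observationally equivalent* to $\beta_0$ if some distribution function $H$ satisfies $H(t_l(\phi)) = F(t_l(\beta_0))$ for all $l$, almost surely.

The next assumption pools the thresholds. Write $t_l = t_l(\beta_0)$, and let $\nu$ be the distribution on pairs $(D,l)$ given by

$$E_\nu\, g = E\sum_{l=1}^K g(D,l)\Big/EK.$$

Under $\nu$, write $t$ for $t_l$, and call $t_l - t_{l-1}$ and $t_{l+1} - t_l$ the adjacent gaps. A gap may be infinite.

A4. $E_\nu \operatorname{Var}_\nu(X \mid t)$ is nonsingular.

THEOREM 2: *Suppose A0 through A3 hold and $\phi \in B$. Then $(\beta_0 - \phi)'S(\phi) \geq 0$, and the following are equivalent:*

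(i) $(\beta_0 - \phi)'S(\phi) = 0$;

(ii) $M(\phi) = \phi$;

(iii) *$\phi$ is observationally equivalent to $\beta_0$.*

*If A4 also holds, then $\beta_0$ is the only fixed point in $B$.*

We turn to the sample iterates. Given $\hat\beta_n^0 \in B$ and step sizes $\gamma_i \in (0,1]$, define

$$\hat\beta_n^i = \operatorname{proj}_B\left[\hat\beta_n^{i-1} + \gamma_i\hat\Sigma^{-1}\hat S_n(\hat\beta_n^{i-1})\right]. \tag{2}$$

The projection uses the norm $|v|_{\hat\Sigma} = (v'\hat\Sigma v)^{1/2}$. Ordinary ILS takes $\gamma_i = 1$.

THEOREM 3: *Suppose A0 through A4 hold, $\gamma_i \to 0$, and $\sum_i \gamma_i = \infty$. If $i(n) \to \infty$, then almost surely*

$$\sup_{\hat\beta_n^0 \in B}\ \sup_{i \geq i(n)} |\hat\beta_n^i - \beta_0| \to 0.$$

The local theory requires two smoothness conditions on the design.

A5. Either $C_1$ has a conditional density given $X$, $K$, and the gaps, or some regressor with nonzero coefficient has a conditional density given the rest of $D$. The total variation of this density on $\mathbb R$ is bounded by a constant.

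A6. The support of $t$ under $\nu$ is an interval. For some version of the conditional distribution given $t$, the functions $E_\nu[g \mid t]$ and $E_\nu[Xg \mid t]$ are Lipschitz in $t$, uniformly over measurable functions $g$ of the adjacent gaps with $|g| \leq 1$.

For a function $g$, write $\Delta_l g = g(t_{l+1}) - g(t_l)$. The conditional probability of cell $l$ is $p_l = \Delta_l F$. For $g$ vanishing at $\pm\infty$, define

$$L_l g = \frac{\Delta_{l-1}g}{p_{l-1}} - \frac{\Delta_l g}{p_l}, \qquad l = 1, \ldots, K.$$

Let $\Gamma$ be a Lipschitz function on $[0,1]$ vanishing at both ends, and put $\Psi = \Gamma \circ F$. Lemma 4A shows that

$$E_\nu[L_l A \mid t] = E_\nu[X\, L_l\Psi \mid t], \qquad A(\pm\infty) = 0, \tag{3}$$

has a bounded solution $A$, unique almost everywhere. Equation (3) is a regression counterpart of the information equation studied by Geskus and Groeneboom (1999). Define

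$$\zeta_l = \frac{\Delta_l A - X\Delta_l\Psi}{p_l}, \qquad J = E\sum_{l=1}^K L_l f\,[X\Psi(t_l) - A(t_l)]X', \tag{4}$$

and let $\zeta$ equal $\zeta_l$ when cell $l$ is observed. Unless stated otherwise, $\Gamma$ is

$$\Gamma_0(z) = \int_{\tau_0(\beta_0)}^{\tau_1(\beta_0)} [\min\{z, F(s)\} - zF(s)]\, ds. \tag{5}$$

THEOREM 4: *Suppose A0 through A6 hold. Then*

$$M(\phi) - \beta_0 = (I_k - \Sigma^{-1}J)(\phi - \beta_0) + o(|\phi - \beta_0|).$$

*Moreover, for every $v \neq 0$, $v'Jv > 0$ and $|(I_k - \Sigma^{-1}J)v|_\Sigma < |v|_\Sigma$.*

REMARK 2. When $K = 1$, (3) gives $A(t) = \Psi(t)E[X \mid t]$. Apart from the treatment of the tails, $J$ is then the population form of the symmetric matrix in the proof of Lemma 5 of Dominitz and Sherman (2005). For $K \geq 2$ that explicit form is unavailable, and our proof does not use symmetry.

THEOREM 5: *Suppose A0 through A6 hold. There are positive constants $\bar\gamma$, $c_0$, and $r$ such that, if $\sum_{i \leq i(n)} \gamma_i \geq c_0 \log n$ for large $n$, then*

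$$\sqrt n(\hat\beta_n^i - \beta_0) = J^{-1}\sqrt n\, P_n\zeta + o_p(1) \tag{6}$$

*uniformly over $i \geq i(n)$ and over starting values, in each of two cases:*

(i) *$\limsup_i \gamma_i < \bar\gamma$, and the starting value ranges over $B$;*

(ii) *$\gamma_i = 1$ for all $i$, and the starting value is within $r$ of $\beta_0$.*

*In particular, $\sqrt n(\hat\beta_n^{i(n)} - \beta_0) \Longrightarrow N(0, J^{-1}E[\zeta\zeta'](J^{-1})')$. The nonparametric bootstrap estimates this distribution consistently.*

REMARK 3. With a small constant step, order $\log n$ iterations suffice. The choice $\gamma_i = i^{-1/2}$ and $i(n) = \lceil(\log n)^3\rceil$ satisfies case (i) without knowledge of any constant. No bandwidth or preliminary estimator is needed. The sample mapping can be discontinuous, so it need not be an asymptotic contraction mapping, and the theorem does not require it to have a fixed point.

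## 3. An Illustration

Suppose the response is reported in fixed brackets with cut points $C_1 < \cdots < C_K$, $K \geq 2$, as income often is in surveys. Assume A0 through A3 and the second alternative in A5. Write $Z = X'\beta_0$, and suppose that:

(a) $Z$ has a Lipschitz density $g$, positive on the interior of its support, which is an interval longer than each finite bracket;

(b) $E[X \mid Z = z]$ is Lipschitz;

(c) $v'X$ is a function of $Z$ only when $v$ is proportional to $\beta_0$.

Given $t$, the index $l$ has probability $g(C_l - t)/\sum_j g(C_j - t)$. Near either end of the support of $t$, only one index contributes. Elsewhere the denominator is bounded away from zero. These probabilities are therefore Lipschitz. Since $l$ determines the adjacent gaps, (b) gives A6.

If A4 failed, (c) would give a single function $w$ with $Z = w(C_l - Z)$ for every $l$. Then $w(t)$ would equal both $C_1 - t$ and $C_2 - t$ almost everywhere on an interval, which is impossible. So all the results of Section 2 apply.

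The binary response model of Dominitz and Sherman is the case $K = 1$, with $-C_1$ equal to the regressor whose coefficient is normalized. Turnbull's estimator is then an isotonic regression, and $\hat M_n$ is the Wang-Zhou mapping up to the tail convention.²

We now construct an efficient second stage. The construction applies to any design satisfying A0 through A6. If $I(\phi) = (s, s']$, define

$$\hat S_n(\phi; \Gamma) = -P_n\left[X\,\frac{\Gamma(\hat H_\phi(s')) - \Gamma(\hat H_\phi(s))}{\hat H_\phi(s') - \hat H_\phi(s)}\right]. \tag{7}$$

Let $\hat\beta$ be the first-stage estimator of Remark 3. Among functions on $[\hat\tau_0(\hat\beta), \hat\tau_1(\hat\beta)]$ with Lipschitz derivative, let $\hat G$ minimize, to within $1/n$, the convex criterion

$$P_n\sum_{l=1}^K \left[G(t_l(\hat\beta)) - \hat H_{\hat\beta}(t_l(\hat\beta))\right]^2 + n^{-1/2}\operatorname{Lip}(G').$$

If $\hat G' > 0$ and $0 < \hat G < 1$, put $\hat\Gamma(\hat G(s)) = \hat G'(s)$ and extend $\hat\Gamma$ linearly to vanish at $0$ and $1$. Otherwise put $\hat\Gamma = 0$.

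Run (2) from $\hat\beta$ with the steps and stopping time of Remark 3. Use $\hat S_n(\cdot\,; \hat\Gamma)$ in place of $\hat S_n$, and the ball of radius $n^{-1/4}$ about $\hat\beta$ in place of $B$. Call the result $\hat\beta_E$.

THEOREM 6: *If A0 through A6 hold, then $\sqrt n(\hat\beta_E - \beta_0) \Longrightarrow N(0, \mathcal I^{-1})$, where $\mathcal I$ is the efficient information for $\beta_0$ in the model with unrestricted $F$.*

## 4. Summary

Under log-concave errors, Turnbull imputation preserves the positive dependence between a residual and the error in the index. For the bounded, separated designs considered here, this inequality and A3 identify the fixed points of ILS with the observationally equivalent parameters. Rank and smoothness conditions then give inference from arbitrary starting values in the parameter set, and an efficient two-stage estimator.

The global convergence results use damping. The sample theory does not cover unbounded regressors or exactly observed responses. Log-concavity is necessary for inequality (1), but we do not claim that it is necessary for uniqueness of the fixed point.

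## NOTES

1. This parallels the usual Buckley-James convention of treating the largest residual as uncensored.

2. Dominitz and Sherman use nearest neighbor estimates and an index supported on the whole line, so their consistency theorem is not a special case of Theorem 3.

## APPENDIX

The letter $C$ without a subscript denotes a generic constant. Choose $T$ so that all finite residual thresholds, for $\phi \in B$, lie in $[-T+1, T-1]$. Moving outer mass to $\pm T$ changes neither cell probabilities nor imputed values, so we take all maximizers to live on $[-T,T]$. By A1 and A2, there is $p_* > 0$ with $F(c_l(\phi)) \geq p_*$ for all cells and all $\phi \in B$. Write $F_a$ for $F(\cdot - a)$.

For $Q = P$ or $Q = P_n$, a distribution $H$ maximizes $Q\log H(I)$ if and only if

$$R(s) := Q\left[\mathbf 1\{s \in I\}/H(I)\right] \leq 1 \quad \text{for all } s. \tag{8}$$

Necessity follows by differentiating toward a point mass at $s$, and sufficiency from Jensen's inequality (cf. Gentleman and Geyer, 1994).

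Two consequences will be used. First, a fixed finite set meets every cell, so $Q[1/H(I)] \leq C$. Second, the imputed rank has density $R(H^{-1}(z)) \leq 1$ on $(0,1)$, so it is uniform.

The first lemma contains the main idea. Let $r_1, \ldots, r_m$ and $q_1, \ldots, q_m$ be positive, with $\sum q_i = 1$. A *chain* is a sequence of nodes $0 \leq j_0 < \cdots < j_d \leq m$, $d \geq 1$. Its cells are the blocks of integers $(j_{b-1}, j_b]$. For a block $c$ and a vector $y$, write $q(c) = \sum_{i \in c} q_i$, define $r(c)$ likewise, and put $\bar y(c) = \sum_{i \in c} q_iy_i/q(c)$.

LEMMA 1A: *Consider finitely many chains $\omega$, with weights $w_\omega > 0$ and labels $\xi_\omega \in \{0,1\}$. Suppose chains labeled $1$ end at $m$, chains labeled $0$ start at $0$, and some chain does both. Suppose that for some $\lambda > 0$,*

$$\sum_\omega w_\omega\sum_{c \in \omega} \mathbf 1\{i \in c\}\,\frac{r(c)}{q(c)} = \lambda, \qquad i = 1, \ldots, m. \tag{9}$$

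*If $\psi_1 \leq \cdots \leq \psi_m$ and $\sum q_i\psi_i = 0$, then $\sum_\omega w_\omega\xi_\omega\sum_{c \in \omega} r(c)\bar\psi(c) \geq 0$.*

PROOF. Let $y \in \mathbb R^m$ minimize $\sum_\omega w_\omega\sum_{c \in \omega} q(c)[\bar y(c) - \xi_\omega\bar\psi(c)]^2$. The normal equations are

$$\sum_\omega w_\omega\sum_{c \in \omega} \mathbf 1\{i \in c\}[\bar y(c) - \xi_\omega\bar\psi(c)] = 0, \qquad i = 1, \ldots, m. \tag{10}$$

Multiply by $r_i$, sum over $i$, and use (9). The quantity in the lemma is seen to equal $\lambda\sum q_iy_i$. Suppose that $\sum q_iy_i < 0$.

Put $x_j = q_1 + \cdots + q_j$, with $x_0 = 0$, and define

$$G(x_j) = \sum_{i > j} q_iy_i, \qquad \Phi(x_j) = \sum_{i > j} q_i\psi_i.$$

Then $G(0) < 0 = G(1)$ and $\Phi(0) = \Phi(1) = 0$. Interpolate $\Phi$ linearly and continue its end segments to all of $\mathbb R$. Since $\psi$ is nondecreasing, $\Phi$ is concave.

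For each chain, let $g_\omega$ interpolate $G - \xi_\omega\Phi$ linearly between the points $x_j$ that are nodes of the chain, and let it be constant beyond the end nodes. By (10), $\sum w_\omega g_\omega$ has slope zero everywhere. So this sum is constant, and the weighted slope jumps of the $g_\omega$ cancel at each $x_j$. Define

$$g_\omega^+ = g_\omega + \xi_\omega\Phi, \qquad g_\omega^- = g_\omega - (1 - \xi_\omega)\Phi.$$

At every node of $\omega$, $g_\omega^+ = G$ and $g_\omega^- = G - \Phi$, whatever the label. Choose $\theta \in (G(0), 0)$ different from all the values $g_\omega^\pm(x_j)$, and set

$$\Theta^+(x) = \sum_\omega w_\omega\max\{\theta - g_\omega^+(x), 0\}, \qquad \Theta^-(x) = \sum_\omega w_\omega\max\{g_\omega^-(x) - \theta, 0\}.$$

Both functions are convex. This is clear between the points $x_j$. At $x_j$, every chain for which $g_\omega$ has a kink satisfies $g_\omega^+(x_j) = G(x_j)$. These chains are therefore all active in $\Theta^+$ near $x_j$, or all inactive, and their kinks cancel. What remains is a nonnegative multiple of the kink of the convex function $-\Phi$. The same argument applies to $\Theta^-$.

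Just to the right of $1$, $\Theta^+$ is constant. Indeed, chains labeled $1$ have $g_\omega^+(1) = 0 > \theta$, and for the others $g_\omega^+$ is constant there. Hence $\Theta^+$ is nonincreasing on $[0,1]$. For the chain that runs from $0$ to $m$, $g_\omega^+$ crosses $\theta$ at a point other than the $x_j$, where $\Theta^+$ has a strict kink. Therefore $\Theta^+(1) < \Theta^+(0)$.

Just to the left of $0$, $\Theta^-$ is constant. Chains labeled $0$ have $g_\omega^-(0) = G(0) < \theta$, and for the others $g_\omega^-$ is constant there. Therefore $\Theta^-(1) \geq \Theta^-(0)$.

But at $x = 0$ and $x = 1$, $\Theta^- - \Theta^+$ equals the constant $\sum w_\omega(g_\omega - \theta)$. This is a contradiction. □

Fix $\phi$, and write $H = H_\phi$ and $c_l = c_l(\phi)$. Almost surely, every $H(c_l)$ is positive. Let $\chi_l(z)$ be the fraction of $(H(t_l(\phi)), H(t_{l+1}(\phi))]$ that lies below $z$.

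LEMMA 2A: *Suppose A0 through A2 hold, and fix $a$. Let $\alpha_l \in [0, p_l]$ be functions of $D$ such that $\alpha_l/F_a(c_l)$ is nondecreasing in $l$ and $(p_l - \alpha_l)/F_a(c_l)$ is nonincreasing in $l$. Then $E\sum_l \alpha_l[z - \chi_l(z)] \geq 0$ for all $z \in [0,1]$.*

PROOF. Draw $N$ independent designs, and write $E_N$ for the average over them. Their thresholds cut the line into intervals numbered $1, \ldots, m$. Let $r_i$ be the $F_a$-probability of interval $i$. Let the probability vector $q$ maximize

$$E_N\sum_l p_l\log q(c_l) + N^{-1}\sum_i r_i\log q_i.$$

All the $q_i$ are positive.

A nonnegative nondecreasing sequence is a nonnegative combination of indicators of final segments. So the masses $\alpha_l/N$ of a design decompose into terms $w_\omega r(c)$ from chains labeled $1$. Likewise, the masses $(p_l - \alpha_l)/N$ decompose into chains labeled $0$. The last term of the criterion is one more chain, with all nodes and label $0$. The first-order conditions for $q$ are (9) with $\lambda = 1 + 1/N$.

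Let $\psi_i$ be $z$ minus the fraction of $(x_{i-1}, x_i]$ below $z$. Lemma 1A gives

$$E_N\sum_l \alpha_l[z - \chi_l^N(z)] \geq 0, \tag{11}$$

where $\chi_l^N$ is computed from $q$ instead of $H$.

By (9), $E_N\sum_l p_lH(c_l)/q(c_l) \leq 1 + 1/N$. Also,

$$E_N\sum_l p_l\frac{q(c_l)}{H(c_l)} \leq \sup_s E_N\sum_l p_l\frac{\mathbf 1\{s \in c_l\}}{H(c_l)} \leq 1 + o(1)$$

almost surely, by (8) and the uniform law of large numbers with integrable envelope $\sum_l p_l/H(c_l)$. Add the two bounds. Since $x/y + y/x - 2 \geq (x-y)^2$ on $(0,1]^2$ and $p_l \geq p_*$, we get $E_N\sum_l [q(c_l) - H(c_l)]^2 \to 0$.

The cumulative sums converge in the same sense. The fractions $\chi_l$ are bounded, and are Lipschitz in the endpoints wherever $H(c_l)$ is bounded away from zero. Hence $E_N\sum_l |\chi_l^N - \chi_l| \to 0$. Let $N \to \infty$ in (11). □

PROOF OF THEOREM 1. Uniformity was noted after (8). We have $p_l = F_V(c_l)$. By log-concavity, $f(s - V)/f(s - a)$ is nondecreasing in $s$ if $V > a$, and nonincreasing otherwise. The cell ratios $F_V(c_l)/F_a(c_l)$ inherit this property. Lemma 2A with $\alpha_l = p_l\mathbf 1\{V > a\}$ gives (1).

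Conversely, suppose $f$ is not log-concave. For some $v > 0$, $f(s - v)/f(s)$ fails to be nondecreasing. So there are $s_1 < s_2 < s_3$ with

$$\frac{F_v(s_1,s_2]}{F(s_1,s_2]} > \frac{F_v(s_2,s_3]}{F(s_2,s_3]}.$$

Take a scalar regressor and four designs, with probabilities proportional to $1, 1, 1, \epsilon$. Their values of $V$ and their residual thresholds are

$$(0; \{s_2\}), \quad (\epsilon; \{s_1\}), \quad (\epsilon; \{s_3\}), \quad (v; \{s_1, s_2, s_3\}).$$

As $\epsilon \to 0$, $H(s_j) \to F(s_j)$ for each $j$. The first-order condition for $H(s_2)$ is

$$\frac{H(s_2) - F(s_2)}{H(s_2)[1 - H(s_2)]} = \epsilon\left[\frac{F_v(s_1,s_2]}{H(s_1,s_2]} - \frac{F_v(s_2,s_3]}{H(s_2,s_3]}\right].$$

Thus $H(s_2) > F(s_2)$ for small $\epsilon$. At $a = 0$ and $z = H(s_2)$, the covariance in (1) equals $P\{V = 0\}[F(s_2) - H(s_2)] < 0$. □

PROOF OF THEOREM 2. Write $\kappa(a,z)$ for the covariance in (1), and abbreviate $\tau_j = \tau_j(\phi)$. The imputed residual is the conditional expectation, given the observation, of $\tau_0 + \int_{\tau_0}^{\tau_1}\mathbf 1\{W > H(s)\}\,ds$. Hence

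$$(\beta_0 - \phi)'S(\phi) = \int_{\tau_0}^{\tau_1}\int_{-\infty}^\infty \kappa(a, H(s))\, da\, ds \geq 0.$$

Suppose (i) holds. By right continuity, $\kappa(a, H(s)) = 0$ for all $a$ and all $s \in [\tau_0, \tau_1)$. Fix such $a$ and $s$. Put $z = H(s)$ and $G_a(z) = \sum_l F_a(c_l)\chi_l(z)$.

Let $\mathcal E \subseteq \{V \leq a\}$ be an event determined by $D$. The masses

$$\alpha_l = p_l\mathbf 1\{V > a\} + p_*F_a(c_l)\mathbf 1_{\mathcal E}$$

satisfy the conditions of Lemma 2A. Since $\kappa(a,z) = 0$, the lemma gives $E\,\mathbf 1_{\mathcal E}[z - G_a(z)] \geq 0$. So $G_a(z) \leq z$ almost surely on $\{V \leq a\}$. Subtracting the same term on events inside $\{V > a\}$ shows that $G_a(z) \geq z$ almost surely there.

Let rational values of $a$ approach $V$ from both sides. Then $G_V(H(s)) = H(s)$ almost surely for all rational $s \in [\tau_0, \tau_1)$, and so for all $s$ in that interval by right continuity. By A3, every finite $t_l(\phi)$ lies in the interval almost surely. Taking $s = t_l(\phi)$ gives $F(t_l(\beta_0)) = H(t_l(\phi))$, which is (iii).

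Under (iii), every maximizer satisfies $H(c_l) = p_l$ almost surely. Then $W$ is uniform given $D$, so $S(\phi) = 0$. This is (ii), which implies (i).

Finally, (iii) says that $H(t + V) = F(t)$ almost surely under $\nu$. The sets $\{s : H(s) = F(t)\}$ for distinct $t$ are disjoint intervals, so only countably many contain more than one point. As $t$ has no atoms, $V$ is a function of $t$. Under A4 this forces $\phi = \beta_0$. □

We use the following empirical process facts (van der Vaart and Wellner, 1996, Sections 2.6, 2.10, and 3.6). Uniformly bounded monotone functions of $t_l(\phi)$, $\phi \in B$, form a VC-major class, which is Donsker. Lipschitz combinations of finitely many bounded Donsker classes are Donsker. In particular, this covers functions of $t_l(\phi)$ that are uniformly bounded and of uniformly bounded variation, and their products. The resulting uniform laws of large numbers and stochastic equicontinuity also hold, in probability, for the bootstrap measure.

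LEMMA 3A: *Suppose A0 through A3 hold. The set $\mathcal S$ of all pairs $(\phi, S(\phi))$, over $\phi \in B$ and all maximizers, is compact. Almost surely, the distance from $(\phi, \hat S_n(\phi))$ to $\mathcal S$ tends to zero uniformly over $B$.*

PROOF. Take any sequence $\phi_n$ in $B$. Along a subsequence, $\phi_n \to \phi$ and $\hat H_{\phi_n}$ converges weakly to some $H$. By A3, $\hat H_{\phi_n}(I(\phi_n)) \to H(I(\phi))$ at $P$-almost every observation.

For $\eta > 0$ and any $s$, (8) gives

$$P_n\left[\frac{\mathbf 1\{s \in I(\phi_n)\}}{\hat H_{\phi_n}(I(\phi_n)) + \eta}\right] \leq 1.$$

Pass to the limit by the uniform law and dominated convergence, and then let $\eta \to 0$. This shows that $H$ satisfies (8) for $P$, so it is a population maximizer.

The functions $\hat\tau_j$ are uniformly Lipschitz and converge pointwise to $\tau_j$, hence uniformly. Replace the denominator of the imputed residual by its maximum with $\eta$. Because $Q[1/H(I)] \leq C$, this changes $\hat S_n$ and $S$ by at most $C\eta$. The modified sample quantity converges to its population counterpart, again by the uniform law and dominated convergence. So $\hat S_n(\phi_n)$ converges to the value of $S(\phi)$ computed from $H$.

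The same argument with $P$ in place of $P_n$ shows that the bounded set $\mathcal S$ is closed. □

PROOF OF THEOREM 3. Projection does not increase distance to points of $B$. So for $b \in B$ and $\phi = \hat\beta_n^{i-1}$,

$$|\hat\beta_n^i - b|_{\hat\Sigma}^2 \leq |\phi - b|_{\hat\Sigma}^2 - 2\gamma_i(b - \phi)'\hat S_n(\phi) + \gamma_i^2\hat S_n(\phi)'\hat\Sigma^{-1}\hat S_n(\phi). \tag{12}$$

Take $b = \beta_0$ and fix $\epsilon > 0$. By Theorem 2 and Lemma 3A, there is $\eta > 0$ such that, for large $n$, $(\beta_0 - \phi)'\hat S_n(\phi) \geq \eta$ whenever $|\phi - \beta_0| \geq \epsilon$. Also, $\hat S_n$ is bounded and $\hat\Sigma \to \Sigma$.

Once $\gamma_i$ is small, each step from outside the $\epsilon$-ball lowers the squared distance by at least $\eta\gamma_i$, and each step from inside ends within $C\epsilon$ of $\beta_0$. Since $\sum\gamma_i = \infty$, all iterates beyond some index lie within $C\epsilon$ of $\beta_0$. That index depends on neither $n$ nor the starting value. □

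For a bounded function $N$ of $D$, let $A_N$ solve (3) with $N$ in place of $X$.

LEMMA 4A: *Suppose A0 through A2 hold. Then $A_N$ exists and is unique in $L^\infty(\nu)$, $A_1 = \Psi$, and $\|A_N\|_\infty \leq C\|N\|_\infty\|\Psi\|_{L^\infty(\nu)}$. If $\Gamma$ is concave and $N \geq 0$, then $A_N \geq 0$. Under A6, $A$ has a version that vanishes outside $[-T,T]$ and has Lipschitz constant at most $C\operatorname{Lip}(\Gamma)$.*

PROOF. Put $\lambda(t) = E_\nu[1/p_{l-1} + 1/p_l \mid t]$, which lies in $[2, 2/p_*]$. The equation reads

$$\lambda(t)A_N(t) = E_\nu\left[N L_l\Psi + \frac{A_N(t_{l-1})}{p_{l-1}} + \frac{A_N(t_{l+1})}{p_l}\,\Big|\, t\right]. \tag{13}$$

That is, $A_N = b_N + \mathcal KA_N$, where $b_N = E_\nu[NL_l\Psi \mid t]/\lambda$. Here $\mathcal K$ is the transition operator of a walk that moves across an adjacent gap and stops if the gap is infinite.

Each step goes left with probability at least $p_*/2$, and a bounded number of consecutive left steps stops the walk. So the expected number of steps is bounded, and $A_N = \sum_{j \geq 0}\mathcal K^jb_N$ is the unique bounded solution. The first assertions follow, since concavity of $\Gamma$ gives $L_l\Psi \geq 0$.

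For fixed gaps, $L_l\Psi$, $1/p_{l-1}$, and $1/p_l$ are bounded Lipschitz functions of $t$. By A6, $b_X$ is Lipschitz, and the distribution of the step is Lipschitz in total variation. Restrict attention to a set of full measure that the walk does not leave. Couple walks from $t$ and $t'$ so that they take identical steps for as long as possible. At each step, the coupling fails with probability at most $C|t - t'|$, and until then the values of $b_X$ differ by at most $C\operatorname{Lip}(\Gamma)|t - t'|$. Summing over steps gives the Lipschitz bound. Extend $A$ to a Lipschitz function vanishing outside $[-T,T]$. □

LEMMA 5A: *Suppose A0 through A4 hold and $\Gamma = \Gamma_0$. Let $\bar m = F(\tau_1(\beta_0)) - F(\tau_0(\beta_0)) < 1$. Then for $v \neq 0$,*

$$v'Jv > 0 \quad\text{and}\quad (Jv)'\Sigma^{-1}(Jv) \leq 2\bar m\, v'Jv.$$

PROOF. For $g$ and $\tilde g$ vanishing at $\pm\infty$, summation by parts gives

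$$\sum_{l=1}^K g(t_l)L_l\tilde g = \sum_{l=0}^K \frac{\Delta_lg\,\Delta_l\tilde g}{p_l} = \sum_{l=1}^K \tilde g(t_l)L_lg. \tag{14}$$

Log-concavity makes $f \circ F^{-1}$ concave. The number $L_lf$ is the drop in slope at $F(t_l)$ of the polygon through the points $(F(t_j), f(t_j))$, $j = 0, \ldots, K+1$. So $L_lf \geq 0$, with strict inequality for at least one $l$. Also, $L_l\Psi > 0$ almost surely, because it is the difference between the means of the clipped error on two adjacent cells.

Put $m = \sum_l \Psi(t_l)L_lf$. The kernel $\min\{z,z'\} - zz'$ in (5) is the Green function of $-d^2/dz^2$ on $[0,1]$. Hence $m$ is the integral, over the range in (5), of the height of the polygon at $F(s)$. That height is at most $f(s)$, so $m \leq \bar m$. By (14) and (3),

$$E\sum_l A_N(t_l)L_lf = E\sum_l f(t_l)L_lA_N = E\sum_l f(t_l)NL_l\Psi = E[mN]. \tag{15}$$

Let $V = v'X$, and define

$$U(t,a) = A_{(V-a)^2}(t) = A_{V^2}(t) - 2aA_V(t) + a^2\Psi(t) \geq 0.$$

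By (4) and (15),

$$v'Jv = \tfrac12\, E\sum_l U(t_l, V)L_lf \geq 0. \tag{16}$$

Suppose this is zero. Then almost every design has a threshold with $U(t_l, V) = 0$. At such a threshold, $V$ equals the minimizer $\bar v(t_l) = A_V(t_l)/\Psi(t_l)$ of $U(t_l, \cdot)$.

Equation (13) with $N = (V - a)^2$ is polynomial in $a$, so it may be evaluated at $a = \bar v(t)$. All terms on its right side are nonnegative. It follows that $U(\cdot, V)$ almost surely vanishes at the adjacent finite thresholds as well. By induction, $V = \bar v(t_l)$ for every $l$, contrary to A4.

Next, let $N = w'(X - EX)$. Centering does not change $N\Psi - A_N$. Applying (15) to $NV$ gives

$$w'Jv = E\sum_l L_lf\,\left[A_{N(V-a)}(t_l)\right]_{a = V}.$$

The map $N \mapsto A_N$ is linear and positive, so $A_{N(V-a)}^2 \leq A_{N^2}\,U(\cdot, a)$. By the Cauchy-Schwarz inequality, (15), and (16),

$$(w'Jv)^2 \leq 2E[mN^2]\,v'Jv \leq 2\bar m\,(w'\Sigma w)\,v'Jv.$$

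Take $w = \Sigma^{-1}Jv$. □

LEMMA 6A: *Suppose A0 through A6 hold, and let $\epsilon_n \to 0$. Let $\Gamma_n$ be random functions, possibly depending on $\phi$, that vanish at $0$ and $1$. Suppose that, uniformly over $|\phi - \beta_0| \leq \epsilon_n$, their Lipschitz constants are $O_p(1)$ and $\Gamma_n \circ F$ converges in probability to $\Gamma \circ F$ uniformly on the support of $t$. Then, uniformly over the same $\phi$,*

$$\hat S_n(\phi; \Gamma_n) = P_n\zeta - J(\phi - \beta_0) + o_p(n^{-1/2} + |\phi - \beta_0|),$$

*with $\zeta$ and $J$ computed from $\Gamma$. The expansion holds for $\hat S_n(\phi)$ with $\Gamma = \Gamma_0$, and $S(\phi) = -J(\phi - \beta_0) + o(|\phi - \beta_0|)$.*

PROOF. Write $h = |\phi - \beta_0|$, $I = I(\phi)$, $c_l = c_l(\phi)$, and $\hat H = \hat H_\phi$. Let $\rho_n$ denote any term that is uniformly $o_p(n^{-1/2} + h)$. Expectations treat estimated functions as fixed.

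We first bound the error in $\hat H$, using the first-order inequality familiar from convex likelihood problems (van de Geer, 2000). Put $\sigma_l = \hat H(c_l)/F(c_l)$, let $\sigma$ be its value on the observed cell, and put $d^2 = P(\sigma - 1)^2$. Since $\sum_l F(c_l)(\sigma_l - 1) = 0$ and $|p_l - F(c_l)| \leq Ch$, we have $P(\sigma - 1) \leq Chd$. Therefore

$$\left(1 - P_n\frac1\sigma\right) + P_n\frac{(\sigma - 1)^2}{\sigma} = P_n(\sigma - 1) \leq Chd + (P_n - P)(\sigma - 1). \tag{17}$$

Both terms on the left are nonnegative, the first by (8). Since $\sigma \leq 1/p_*$, the uniform law gives $d = o_p(1)$. Stochastic equicontinuity then makes $(P_n - P)(\sigma - 1)$ and $(P_n - P)(\sigma - 1)^2$ of order $o_p(n^{-1/2})$. Returning to (17),

$$d^2 \leq Ch^2 + o_p(n^{-1/2}), \tag{18}$$

and both terms on the left of (17) are $\rho_n$. Summing over cells also gives

$$E\max_l |\hat H - F|^2(t_l(\phi)) \leq Cd^2. \tag{19}$$

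Let $A_n$ be the Lipschitz solution of (3) for $\Gamma_n$. For a function $g$, write $g[c]$ for its increment over a cell $c$. With $R$ as in (8),

$$\left|P_n\frac{A_n[I]}{\hat H(I)}\right| = \left|\int (R - 1)\,dA_n\right| \leq O_p(1)\int (1 - R)\,dF = O_p(1)\left(1 - P_n\frac1\sigma\right) = \rho_n.$$

Here we used that $f$ is bounded away from zero on $[-T,T]$.

Put $N_l = A_n[c_l] - X(\Gamma_n \circ \hat H)[c_l]$, and let $N$ be its observed value. The last display and the identity $1/\sigma = 2 - \sigma + (\sigma - 1)^2/\sigma$ give

$$\hat S_n(\phi; \Gamma_n) = P_n\left[N(2 - \sigma)/F(I)\right] + \rho_n.$$

With arbitrarily high probability, the integrand lies in a fixed Donsker class. By (19) and Lemma 4A, it converges to $\zeta$ in $L^2(P)$. Since $P\zeta = 0$, the average equals $P_n\zeta + P[N(2 - \sigma)/F(I)] + \rho_n$.

To evaluate the expectation, note that $\sum_l N_l = 0$ and

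$$\frac{p_l(2 - \sigma_l)}{F(c_l)} = 1 + \frac{p_l - \hat H(c_l)}{F(c_l)} + O(h|\sigma_l - 1|).$$

Put $z_l = \{A_n[c_l] - X(\Gamma_n \circ F)[c_l]\}/F(c_l)$. By (18) and (19), the expectation equals

$$E\sum_l [p_l - F(c_l)]z_l - \Lambda_\phi(\hat H - F) + \rho_n, \qquad \Lambda_\phi(g) = E\sum_l g[c_l]z_l.$$

Since $p_l - F(c_l) = -V\Delta_lf + O(h^2)$, (14) shows that the first term is $J(\beta_0 - \phi) + o_p(h)$.

Consider $\Lambda_\phi(g)$ for bounded measurable $g$ set to zero at $\pm\infty$. By (3) and (14), $\Lambda_{\beta_0}(g) = 0$. Its integrand is a bounded function of the residual thresholds and is affine in $X$.

Under A5, we can turn the thresholds at $\phi$ into those at $\beta_0$ by a change of variable. We either shift $C_1$ with the gaps held fixed, or apply to the continuous regressor an affine map within $O(h)$ of the identity. A density of bounded variation and bounded support changes by $O(h)$ in $L^1$ under either map, and $X$ changes by $O(h)$. Hence

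$$|\Lambda_\phi(g)| \leq O_p(1)\,h\sup|g|.$$

Also, $\Lambda_\phi(g) = \int gb\,d\nu_\phi$, where $\nu_\phi$ is the pooled distribution of the thresholds at $\phi$ and $\sup|b| = O_p(1)$. So $\int |b|^2d\nu_\phi \leq O_p(1)\int |b|\,d\nu_\phi = O_p(h)$. By the Cauchy-Schwarz inequality, (18), and (19),

$$\Lambda_\phi(\hat H - F) = O_p(d\sqrt h) = \rho_n.$$

This proves the expansion.

Uniformity of the imputed rank gives $\hat S_n(\phi) = \hat S_n(\phi; \Gamma_n)$ for

$$\Gamma_n(z) = \int_{\hat\tau_0(\phi)}^{\hat\tau_1(\phi)} [\min\{z, \hat H(s)\} - z\hat H(s)]\,ds.$$

This function has Lipschitz constant at most $2T$. By (19), monotonicity, and A6, $\hat H \to F$ in probability at every interior point of the support of $t$. So $\Gamma_n \to \Gamma_0$ uniformly.

Finally, the whole argument applies with $P$ in place of $P_n$. The empirical terms then vanish, and the remainder is $o(h)$. □

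PROOF OF THEOREM 4. The expansion is in Lemma 6A. By Lemma 5A, for $v \neq 0$,

$$|(I_k - \Sigma^{-1}J)v|_\Sigma^2 \leq |v|_\Sigma^2 - 2(1 - \bar m)v'Jv < |v|_\Sigma^2. \qquad □$$

PROOF OF THEOREM 5. By Theorems 2 and 4 and the compactness of $\mathcal S$, there is $\eta > 0$ such that, on $B$,

$$(\beta_0 - \phi)'S(\phi) \geq 2\eta|\phi - \beta_0|^2, \qquad |S(\phi)| \leq C|\phi - \beta_0|.$$

Put $\tilde\beta = \beta_0 + J^{-1}P_n\zeta$, which lies in $B$ with probability tending to one. Choose $\epsilon_n \to 0$ so slowly that $n^{-1/2}$ and the distance in Lemma 3A are both $o_p(\epsilon_n)$. Use Lemma 6A within $\epsilon_n$ of $\beta_0$, and Lemma 3A elsewhere. With probability tending to one, uniformly over $B$,

$$(\tilde\beta - \phi)'\hat S_n(\phi) \geq \eta|\phi - \tilde\beta|^2 - o_p(1/n), \qquad |\hat S_n(\phi)|^2 \leq C|\phi - \tilde\beta|^2 + o_p(1/n).$$

Put $e_i = |\hat\beta_n^i - \tilde\beta|_{\hat\Sigma}^2$. By (12), there are constants $\bar\gamma$ and $\eta'$ in $(0,1)$ such that, whenever $\gamma_i \leq \bar\gamma$,

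$$e_i \leq (1 - \eta'\gamma_i)e_{i-1} + \gamma_i\,o_p(1/n).$$

The remainder does not depend on $i$ or on the starting value. In case (i), only finitely many steps exceed $\bar\gamma$, and $B$ is bounded. Hence

$$e_i \leq C\exp\Big(-\eta'\sum_{j \leq i}\gamma_j\Big) + o_p(1/n).$$

This gives (6) for any $c_0 > 1/\eta'$.

For case (ii), use the same division at $\epsilon_n$ together with Theorem 4. There are $c < 1$ and a fixed ball about $\beta_0$ on which, with probability tending to one,

$$|\hat M_n(\phi) - \tilde\beta|_{\hat\Sigma} \leq c|\phi - \tilde\beta|_{\hat\Sigma} + o_p(n^{-1/2}).$$

Iterates started in a sufficiently small concentric ball stay in this one. Iterating the inequality gives (6), after enlarging $c_0$ if necessary.

The proofs apply to the bootstrap measure $P_n^*$, with Lemma 3A argued along almost surely convergent subsequences. The bootstrap estimator therefore differs from $\hat\beta_n^{i(n)}$ by $J^{-1}(P_n^* - P_n)\zeta + o_p(n^{-1/2})$. The bootstrap central limit theorem for means completes the proof. □

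PROOF OF THEOREM 6. By A1, $f$ is Lipschitz on $[-T,T]$. By Theorem 5, (18), (19), and stochastic equicontinuity, the criterion defining $\hat G$ is $O_p(n^{-1/2})$ at $G = F$. So $\operatorname{Lip}(\hat G') = O_p(1)$, and the empirical mean square of $\hat G - F$ tends to zero.

The first fact bounds $\hat G$ up to an affine function, and the second bounds that affine function. By the Arzelà-Ascoli theorem and A6, $\hat G - F$ and $\hat G' - f$ tend to zero in probability, uniformly on the sample range. Thus $\hat\Gamma$ satisfies the conditions of Lemma 6A, with $\Psi = f$ on the support of $t$.

For this $\Psi$, $\zeta_l$ is the parametric score $-X\Delta_lf/p_l$ plus $\Delta_lA/p_l$. Scores for $F$ have the form $\Delta_lg/p_l$. The added term lies in their closed span, and by (3) and (14), $\zeta$ is orthogonal to that span. Since $E[\zeta \mid D] = 0$, it is also orthogonal to scores for the design. Hence $\zeta$ is the efficient score, and (14) gives $J = E\zeta\zeta' = \mathcal I$.

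If $v'\zeta = 0$, then summing over cells gives $v'X f(t_l) = v'A(t_l)$ at every threshold. By A4, $v = 0$, so $\mathcal I$ is nonsingular.

With probability tending to one, $\beta_0 + \mathcal I^{-1}P_n\zeta$ lies in the ball used for the second stage. Lemma 6A applies throughout that ball. The recursion in the proof of Theorem 5 now gives $\hat\beta_E = \beta_0 + \mathcal I^{-1}P_n\zeta + o_p(n^{-1/2})$. □
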